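# The Worst-Case Error of the Split-Merge Bound for $(n,k)$ Fork-Join Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $(n,k)$ fork-join system, a job is sent to $n$ first-come first-served servers, and its remaining tasks are canceled once $k$ have finished. For Poisson arrivals and i.i.d. task service times, Joshi, Soljanin and Wornell bound the expected latency from above by that of a split-merge queue. We determine how far this bound can be improved. Evaluated with sufficiently faster servers, it becomes a *lower* bound for every load and every service time distribution. We find the smallest such speed-up, up to absolute constants, for all $n$ and $k$. When $k/n\to\alpha\in(0,1)$, it is asymptotic to $\ln n/(2\ln(1/\alpha))$. This is also the largest factor by which the capacity of fork-join can exceed that of split-merge, and a two-valued service time, chosen according to $n$ and $k$, attains it asymptotically. For log-convex service time the capacity ratio is at most $n/(n-k+1)$, which is asymptotically sharp when $k/n\to\alpha$. For log-concave service time, the exponential is the worst case to within a factor of two.

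## 1. INTRODUCTION

### 1.1 Motivation

Coded storage and computing systems protect a job against slow servers by issuing $n$ tasks and waiting for only $k$ of them. The queues in such a system are hard to analyze. A server that finishes early moves on to later jobs, so tasks start at different times, and the work saved by cancellation depends on these times.

The usual remedy is to pretend that early servers stay idle until the current job is complete. This gives the *split-merge* queue, whose latency has a closed form. Joshi, Soljanin and Wornell [1] use it as their upper bound for general $k$, and as the estimate that drives their general redundancy strategy.

A designer who relies on this bound may buy more server speed than is needed, and we ask how much more. At a fixed code rate $k/n<1$, a constant factor seems the natural answer. At least $n-k+1$ split-merge servers are working whenever a job is present, so putting the others to work should gain a factor of at most $n/(n-k+1)$. We prove this for log-convex service time. In general it is false, and the gain can be of order $\ln n$, but no more.

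### 1.2 Organization of this Work

Section 2 defines the model, and Section 3 discusses earlier work and our contributions. Section 4 reduces the question about latency to one about capacity. Section 5 answers it for log-concave and log-convex service time, and Section 6 for arbitrary service time. Section 7 draws a consequence for the choice of redundancy, and Section 8 concludes. The longer proofs are in Appendices A and B.

## 2. SYSTEM MODEL

### 2.1 Fork-Join and Split-Merge

**Definition 1 ($(n,k)$ fork-join system).** Jobs arrive to an initially empty system at the points $a_1<a_2<\cdots$ of a Poisson process of rate $\lambda$. Job $j$ places one task in each of $n$ first-come first-served queues. Its task at server $i$ needs time $X_{ij}$, and these times are i.i.d. copies of $X\ge0$. When $k$ tasks of a job have finished, the others are removed without delay.

Let $X_{l:n}$ be the $l$th smallest of $n$ copies of $X$. Write $Z=X_{k:n}$, and $Z_j$ for its value for job $j$. We assume throughout that $0<\mathbb E[Z]<\infty$.

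Let $D_j$ be the completion time of job $j$, and $d_{ij}$ the time at which it leaves server $i$. With $D_0=d_{i0}=0$,

$$y_{ij}=\max(d_{i,j-1},a_j)+X_{ij},\qquad D_j=k\text{th smallest of }(y_{ij})_{i\le n},\qquad d_{ij}=\min(y_{ij},D_j).\tag{1}$$

This recursion is monotone in all its inputs. At least $n-k+1$ of the $d_{ij}$ equal $D_j$, so jobs complete in order.

The split-merge system is the $M/G/1$ queue with service time $Z$. If its servers run at speed $c$, its expected latency is

$$U(c)=\frac{\mathbb E[Z]}{c}+\frac{\lambda\mathbb E[Z^2]}{2c\,(c-\lambda\mathbb E[Z])}$$

for $c>\lambda\mathbb E[Z]$, and $U(c)=\infty$ otherwise.

### 2.2 Latency and Capacity Metrics

The expected latency of fork-join is $\mathbb E[T]=\lim_j\mathbb E[D_j-a_j]$, which exists in $[0,\infty]$ by monotonicity. The bound of [1, Theorem 4] is $\mathbb E[T]\le U(1)$.

The *saturated* system is (1) with every $a_j=0$. From now on, $D_j$, $d_{ij}$ and $y_{ij}$ refer to that system. Holding back all jobs after the $J$th until time $D_J$ can only delay them, so completion times are subadditive. Kingman's theorem [2] gives

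$$\frac{D_J}{J}\to\tau:=\inf_{J\ge1}\frac{\mathbb E[D_J]}{J}\qquad\text{almost surely and in mean.}\tag{2}$$

**Definition 2 (Capacity and gain).** The capacity of fork-join is $1/\tau$, and its gain over split-merge is $G(X)=\mathbb E[Z]/\tau$. Let $G^*(n,k)$ be the supremum of $G(X)$ over all $X$.

**Remark 1.** Our examples use zero service times, whereas [1] assumes $X>0$. Replacing each zero by an independent exponential of rate $\mu$ changes $\mathbb E[Z]$ and $\tau$ by at most $n/\mu$. Positive service times therefore approach the same gains.

## 3. PREVIOUS WORK AND MAIN CONTRIBUTIONS

### 3.1 Related Previous Work

***Exponential Service Time:*** The split-merge bound for this model appears in [3]. With unit service rates, fork-join is stable exactly when $\lambda<n/k$; see [4] for a proof that also covers heterogeneous servers. The gain is then $(n/k)(H_n-H_{n-k})$, where $H_n$ is the $n$th harmonic number. The resulting looseness of the bound is noted in [5, 6]. This gain stays bounded at a fixed code rate below one.

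***General Service Time:*** The waiting term in the latency lower bound of [1] involves only $X_{1:n}$, so it does not track $U$. The cost bound [1, Theorem 5], combined with [1, Lemma 1], implies $G^*\le n$.

The closest result to ours is due to Raaijmakers, Borst and Boxma [7, Lemma 2], in a model that also allows dependent tasks and renewal arrivals. For full forking, they bound latency from below by a split-merge queue whose arrivals are thinned by the factor $n!/(n-k+1)!$. At a fixed code rate, these results leave $G^*$ anywhere between a constant and $n$.

***Techniques:*** Reading capacity from the saturated system is the saturation rule of Baccelli and Foss [8]. Two-valued service times were studied for $k=1$ in [9], in a regime where the single-queue bound is asymptotically tight. Our log-concave proof uses a comparison of order statistics due to Barlow and Proschan [10]. Our log-convex proof adapts the charging idea in Weber's proof of the Gittins index theorem [11].

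### 3.2 Main Contributions

We use the notation

$$s=n-k+1,\qquad u=\frac ns,\qquad \theta=\sum_{i=k}^n\frac1i,\qquad M=\frac1{2\theta}\ln\Big(1+\frac{s}{\ln(eu)}\Big).$$

Note that $1/\theta\le u$ and $\ln(n/k)\le\theta$.

We show that $U(G(X)+2)\le\mathbb E[T]\le U(1)$ at every load, and we determine the largest gain as summarized in Table I. The last row is the main result.

**Table I.** Largest gain in each class. The constants in $\Theta$ are absolute.

| Service time | All $1\le k\le n$ | $k/n\to\alpha\in(0,1)$ |
|---|---|---|
| Log-concave | $\Theta(\ln(eu))$ | between $1$ and $2$ times $\frac1\alpha\ln\frac1{1-\alpha}$ in the limit |
| Log-convex | between $u/6$ and $u$ | tends to $\frac1{1-\alpha}$ |
| Arbitrary | $\Theta(u+M)$ | asymptotic to $\frac{\ln n}{2\ln(1/\alpha)}$ |

## 4. PRELIMINARY CONCEPTS

### 4.1 The Saturated System

**Lemma 1.** We have

$$\frac1k\sum_{l=1}^k\mathbb E[X_{l:n}]\le\tau\le\min(\mathbb E[Z],\mathbb E[X]).\tag{3}$$

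In particular, $1\le G(X)\le k$. If $\lambda\tau>1$, then $\mathbb E[T]=\infty$. If $\lambda\tau<1$ and $\mathbb E[Z^2]<\infty$, then $\mathbb E[T]<\infty$.

*Proof.* The sum of the $k$ smallest coordinates of a vector is superadditive, and it is the same for $(y_{ij})_i$ as for $(d_{ij})_i$. So job $j$ increases it by at least the sum of that job's $k$ smallest service times. After $J$ jobs it is at most $kD_J$, which gives the lower bound. The upper bound follows from $D_1=Z_1$ and $D_J\le\max_i\sum_{j\le J}X_{ij}$.

The expected latency of job $J$ is at least $\mathbb E[D_J]-J/\lambda\ge J(\tau-1/\lambda)$, which diverges if $\lambda\tau>1$.

If $\lambda\tau<1$, choose $J$ with $\mathbb E[D_J]<J/\lambda$. Group the jobs into batches of $J$. Hold each batch until it has fully arrived and its predecessor has left, which can only increase latency. The batches form a stable $GI/GI/1$ queue with service time distributed as $D_J\le Z_1+\dots+Z_J$. This has a finite second moment, so the mean delay is finite. ∎

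### 4.2 Using the Gain to Bound Latency

**Theorem 1 (Lower bound on latency).** For every $\lambda>0$ and every $c\ge G(X)+2$, we have $\mathbb E[T]\ge U(c)$. Conversely, if $\mathbb E[Z^2]<\infty$ and $0<c<G(X)$, then $\mathbb E[T]<\infty=U(c)$ for some $\lambda$.

*Proof.* Let $\rho=\lambda\mathbb E[Z]$. By Lemma 1 we may assume $\lambda\tau\le1$, so that $c-\rho\ge2$.

Job $J$ cannot complete before $a_j+Z_j$ for any $j\le J$. Taking $j=J$ gives $\mathbb E[T]\ge\mathbb E[Z]$. As $J\to\infty$, the number of $j<J$ with $a_j+Z_j>a_J+t$ converges to a Poisson variable with mean $\lambda\mathbb E[(Z-t)^+]\le\rho$. Since $1-e^{-x}\ge x/(1+x)$,

$$\mathbb E[T]\ge\int_0^\infty\frac{\lambda\mathbb E[(Z-t)^+]}{1+\rho}\,dt=\frac{\lambda\mathbb E[Z^2]}{2(1+\rho)}.$$

Combining the two bounds,

$$U(c)\le\Big(\frac1c+\frac{1+\rho}{c(c-\rho)}\Big)\mathbb E[T]=\frac{c+1}{c(c-\rho)}\,\mathbb E[T]\le\mathbb E[T].$$

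For the converse, take $c/\mathbb E[Z]<\lambda<1/\tau$ and apply Lemma 1. ∎

## 5. LOG-CONCAVE AND LOG-CONVEX SERVICE TIME

As in [1], a service time $X>0$ is log-concave (log-convex) if $\ln\Pr(X>x)$ is concave (convex) on $[0,\infty)$.

**Theorem 2 (Log-concave gain).** For all $1\le k\le n$,

$$\frac nk(H_n-H_{n-k})\le\sup_{X\text{ log-concave}}G(X)\le\frac{2n}{k+1}(H_n-H_{n-k}).$$

**Theorem 3 (Log-convex gain).** For all $1\le k\le n$,

$$\frac u6\le\sup_{X\text{ log-convex}}G(X)\le u.$$

If $k/n\to\alpha\in(0,1)$ as $n\to\infty$, the supremum tends to $1/(1-\alpha)$.

Both are proved in Appendix A. For example, if $k\le n/2$ and $X$ is log-convex, Theorems 1 and 3 give $U(4)\le\mathbb E[T]\le U(1)$ at every load.

## 6. THE GENERAL CASE

**Theorem 4 (Worst-case gain).** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $1\le k\le n$,

$$\max\Big(\frac u2,\ (1-\varepsilon)M-C_\varepsilon u\Big)\le G^*(n,k)\le(1+\varepsilon)M+C_\varepsilon u.$$

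In particular, $G^*(n,k)=\Theta(u+M)$. The lower bound holds already for service times with values in $\{0,1\}$.

**Corollary 1 (Smallest speed-up).** Let $c^*$ be the infimum of the $c$ for which $U(c)\le\mathbb E[T]$ holds for all $X$ and $\lambda$. Then $G^*\le c^*\le G^*+2$. If $k/n\to\alpha\in(0,1)$ as $n\to\infty$, then

$$c^*\sim G^*\sim\frac{\ln n}{2\ln(1/\alpha)}.$$

*Proof.* Truncating $X$ at a high level does not increase $\tau$, and it changes $\mathbb E[Z]$ arbitrarily little. So bounded service times approach $G^*$, and Theorem 1 gives the first claim. For the second, $u$ stays bounded and $\theta\to\ln(1/\alpha)$. ∎

Theorem 4 also covers codes of rate close to one. If $s\sim n^a$ with $0<a<1$, then $G^*\sim\frac a2n^{1-a}\ln n$. If $s=O(\ln n)$, the logarithmic factor disappears and $G^*=\Theta(n/s)$.

### 6.1 A Service Time with Large Gain

Let tasks take time $0$ or $1$, with the probability $p$ of a zero slightly below $k/n$. At a fixed code rate, we arrange that a typical job falls short of $k$ zeros by a little more than $\sqrt n$. Split-merge then spends a full time unit on almost every job.

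In fork-join, about $np^{j-1}$ servers pass through the first $j-1$ jobs at once and start job $j$ at time zero. They make up its shortfall as long as $np^{j-1}$ is well above $\sqrt n$. About $\ln n/(2\ln(1/p))$ jobs therefore complete in one time unit. The next lemma proves this uniformly in $k$.

**Lemma 2.** Fix $0<\delta<1/4$, and put

$$v=\frac{ks}n,\qquad\omega=\frac v{\ln(eu)},\qquad\Delta=v\,\omega^{\delta-1/2}.$$

Let $X=1$ with probability $q=(s+\Delta)/n$, and $X=0$ otherwise. As $\omega\to\infty$, uniformly in $n$ and $k$,

$$\mathbb E[Z]=1-o(1),\qquad\tau\le\frac{(1+o(1))\,\theta}{(1/2-\delta)\ln\omega}.$$

*Proof.* We have $\omega\le v\le\min(k,s)$ and $\Delta^2/v=\omega^{2\delta}\ln(eu)$. Take $\omega$ large enough that $1\le\Delta\le v/4$. Then $p=1-q$ satisfies $np=k-1-\Delta\ge k/2$, and

$$\ln\frac1p\le\ln\frac nk+\frac{4\Delta}k\le\theta\Big(1+\frac{4\Delta}v\Big)=(1+o(1))\,\theta.\tag{4}$$

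The number of ones in a job has mean $s+\Delta$ and variance at most $2v$. Since $Z=1$ when there are at least $s$ ones, Chebyshev's inequality gives $\mathbb E[Z]\ge1-2\omega^{-2\delta}$.

Call server $i$ *late* for job $j$ if $X_{ij}=1$ and $X_{it}=1$ for some $1\le t<j$. Call a job *bad* if at least $s$ servers are late for it. A server that is not late has $X_{ij}=0$ or $d_{i,j-1}=0$, so $y_{ij}\le\max(D_{j-1},1)$. Thus $D_j\le\max(D_{j-1},1)$ unless job $j$ is bad, and $D_j\le D_{j-1}+1$ always. By (2), for every $J$,

$$\tau\le\frac1J+\max_{j\le J}\Pr(j\text{ is bad}).\tag{5}$$

Let $J$ be the largest integer with $p^{J-1}\ge2\Delta/v$. By (4),

$$J\ge\frac{\ln(v/(2\Delta))}{\ln(1/p)}\ge(1-o(1))\frac{(1/2-\delta)\ln\omega}{\theta}.$$

For $j\le J$, the number of late servers is binomial with mean $(s+\Delta)(1-p^{j-1})\le s-\Delta$. It is dominated by a $\mathrm{Bin}(n,(s-\Delta)/n)$ variable, whose variance is at most $2v$. For large $\omega$, Bernstein's inequality gives

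$$\Pr(j\text{ is bad})\le e^{-\Delta^2/(5v)}=(eu)^{-\omega^{2\delta}/5}\le\theta\,e^{-\omega^{2\delta}/5}=o(\theta/\ln\omega).$$

Substituting into (5) completes the proof. ∎

*Proof of the lower bound in Theorem 4.* Since $s=vn/k$ and $n/k\le e^\theta$,

$$M\le\frac12+\frac{\ln(1+\omega)}{2\theta}.$$

We may assume $\varepsilon<1/2$. Lemma 2 with $\delta=\varepsilon/3$ gives $G^*\ge(1-\varepsilon)(M-1/2)$ whenever $\omega$ exceeds some $\omega_0(\varepsilon)$. For smaller $\omega$ we have $M\le C_\varepsilon u$, so the bound $(1-\varepsilon)M-C_\varepsilon u$ is trivial.

For the bound $u/2$, let $X=1$ with probability $s/n$, and $X=0$ otherwise. A binomial variable with integer mean has that mean as its median [12], so $\mathbb E[Z]\ge1/2$. By (3), $\tau\le s/n$. ∎

### 6.2 No Service Time Gains More

To bound $\tau$ from below we must limit how far servers can run ahead. The following pathwise lemma does this using the service times alone.

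**Lemma 3 (Budgets).** Assign each job a budget $b_j\ge0$, which may depend on all the service times. Call job $j$ *covered* if at least $s$ servers $i$ satisfy

$$\sum_{t=l}^jX_{it}\ge\sum_{t=l}^jb_t\qquad\text{for all }1\le l\le j.$$

Then $D_J$ is at least the total budget $B_J$ of the covered jobs among $1,\dots,J$.

*Proof.* Unrolling (1) gives

$$y_{ij}=\min_{1\le l\le j}\Big(D_{l-1}+\sum_{t=l}^jX_{it}\Big).\tag{6}$$

We use induction on $j$. If job $j$ is not covered, then $D_j\ge D_{j-1}\ge B_{j-1}=B_j$. If it is covered, then (6) gives $y_{ij}\ge B_j$ for at least $s$ servers, and $D_j$ is the $s$th largest of the $y_{ij}$. ∎

Appendix B proves the upper bound in Theorem 4 with two choices of budgets. Budgets proportional to $Z_j$ control the contribution of rare, slow jobs to $\mathbb E[Z]$. Equal budgets on well-separated jobs control a high quantile of $Z$ and give the sharp constant.

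## 7. CHOOSING THE AMOUNT OF REDUNDANCY

Suppose that $N$ servers are divided into groups of $r$, and each job is forked to a random group. The strategy of [1, Section 8] estimates the cost per job by $\hat C(r)=r\,\mathbb E[X_{k:r}]$, which corresponds to a capacity of $N/\hat C(r)$. The true capacity is $N/(r\tau_r)$, where $\tau_r$ is the value of $\tau$ for the $(r,k)$ system. The error does not cancel when two group sizes are compared.

**Corollary 2.** Let $N$ be a multiple of $2k$. There are service times, depending on $k$, such that as $k\to\infty$, moving from $r=k$ to $r=2k$ multiplies the estimated capacity by at most $1/2+o(1)$, but multiplies the true capacity by at least $(1/8-o(1))\log_2k$.

*Proof.* Use Lemma 2 with $n=2k$ and $\delta\to0$ sufficiently slowly. Then $\hat C(k)\le k$ and $\hat C(2k)=(2-o(1))k$. By (3), $\tau_k=\mathbb E[X]\to1/2$, while $\tau_{2k}\le(2+o(1))/\log_2k$. ∎

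Conversely, Theorem 4 bounds the factor by which each capacity is underestimated. If $X$ is log-concave or log-convex and $r\ge2k$, Theorems 2 and 3 bound this factor by an absolute constant.

## 8. CONCLUDING REMARKS

With Poisson arrivals and i.i.d. task times, the split-merge formula describes fork-join latency at every load up to a change of server speed. At a fixed code rate below one, this change is bounded on both sides of the log-concavity dichotomy of [1]. Over all service times it grows logarithmically, and we have found the leading constant.

These results concern the worst case within each class. They do not give the exact capacity for a given distribution, and we have not optimized the lower-order terms. The factor of two in Theorem 2 also remains to be closed.

## APPENDIX

## A. PROOFS FOR LOG-CONCAVE AND LOG-CONVEX SERVICE TIME

Write $X_{ij}=\psi(\xi_{ij})$, where the $\xi_{ij}$ are i.i.d. unit exponentials and $\psi$ is the generalized inverse of $-\ln\Pr(X>x)$, with $\psi(0)=\psi(0+)$. If $X$ is log-concave, then $\psi$ is concave. If $X$ is log-convex, then $\psi$ is convex and strictly increasing, with $\psi(0)=0$.

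Put $w_l=\mathbb E[\psi'(\xi_{l:n})]$. This sequence is non-increasing in the first case and non-decreasing in the second. The spacing $\xi_{l:n}-\xi_{l-1:n}$ is exponential with rate $n-l+1$ and independent of $\xi_{l-1:n}$. Integrating $\psi'$ over each spacing gives

$$\mathbb E[X_{l:n}]=\psi(0)+\sum_{t=1}^l\frac{w_t}{n-t+1}.\tag{7}$$

**Lemma 4 (Cost of a job).** For log-convex $X$, the server time $C_j=\sum_i(d_{ij}-d_{i,j-1})$ spent on job $j$ satisfies

$$\mathbb E[C_j]=\mathbb E\Big[\sum_{i:\,y_{ij}\le D_j}\psi'(\xi_{ij})\Big].$$

The sum has exactly $k$ terms almost surely.

*Proof.* Fix $i$. Let $A$ be the $k$th smallest of $(y_{i'j})_{i'\ne i}$ minus $d_{i,j-1}$, with $A=\infty$ if $k=n$. Then $A$ is non-negative and independent of $X_{ij}$. Moreover, $d_{ij}-d_{i,j-1}=\min(X_{ij},A)$, and $y_{ij}\le D_j$ exactly when $X_{ij}\le A$. For fixed $a$,

$$\mathbb E[\min(\psi(\xi),a)]=\int_0^{\psi^{-1}(a)}\psi'(t)e^{-t}\,dt=\mathbb E[\psi'(\xi);\,\psi(\xi)\le a].$$

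Condition on $A$ and sum over $i$. Ties have probability zero because $X$ is continuous. ∎

*Proof of Theorem 2.* Let $h_l=H_n-H_{n-l}\ge l/n$. By (7), $\mathbb E[X_{l:n}]/h_l$ equals $\psi(0)/h_l$ plus a running weighted average of $w_1,\dots,w_l$. It is therefore non-increasing in $l$. By (3),

$$\tau\ge\frac1k\sum_{l=1}^k\frac{h_l}{h_k}\,\mathbb E[Z]\ge\frac{k+1}{2nh_k}\,\mathbb E[Z].$$

For the lower bound, let $X$ be a unit exponential, so that $\mathbb E[Z]=h_k$. Lemma 4 gives $\sum_i\mathbb E[d_{iJ}]=kJ$. By (2), (6), the strong law and $\tau\le\mathbb E[X]$, we have $d_{iJ}/J\to\tau$ almost surely. Fatou's lemma gives $n\tau\le k$, in agreement with [4]. ∎

*Proof of Theorem 3.* Since $\psi'$ is non-decreasing, Lemma 4 and (7) give

$$\mathbb E[C_j]\ge\sum_{l=1}^kw_l\ge s\,\mathbb E[Z].$$

As $\sum_{j\le J}C_j\le nD_J$, we obtain $n\tau\ge s\,\mathbb E[Z]$, which is the upper bound.

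For the lower bounds, let $X$ be a unit exponential with probability $q$, and zero otherwise. By Remark 1, its gain is a limit of gains of hyperexponential service times, which are log-convex.

If $u<2$, then $G\ge1$ suffices. Otherwise take $q=2s/n$. With probability at least $1/2$, a job has at least $2s$ non-zero tasks [12]. Given this event, the mean of $Z$ is at least $H_{2s}-H_{s-1}\ge\ln2$. Since $\tau\le q$, the gain is at least $u(\ln2)/4\ge u/6$.

Now let $k/n\to\alpha$. For a small fixed $\delta>0$, take

$$q=(1+\delta)(1-\alpha),\qquad t=\delta q.$$

Consider independent auxiliary servers that abandon task $j$ at time $jt$. Their departure times are $e_{ij}=\min(e_{i,j-1}+X_{ij},\,jt)$, with $e_{i0}=0$. Say that job $j$ *fails* if $e_{i,j-1}+X_{ij}>jt$ for at least $s$ servers. Let $F_j$ be the sum of $Z_l$ over the failing jobs $l\le j$.

We claim that $D_j\le jt+F_j$ and $d_{ij}\le e_{ij}+F_j$. By induction, $y_{ij}\le e_{i,j-1}+X_{ij}+F_{j-1}$. This gives the bound on $D_j$ if job $j$ does not fail, and $D_j\le D_{j-1}+Z_j$ gives it otherwise. Taking minima gives the bound on $d_{ij}$.

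The slack $W_j=jt-e_{ij}$ obeys Lindley's recursion $W_j=(W_{j-1}+t-X_{ij})^+$. Its increments are bounded above and have negative mean, so $\mathbb E[W_j]$ converges to a finite limit. Hence $\mathbb E[e_{ij}-e_{i,j-1}]\to t$.

For this distribution, $\Pr(X>a)=q-\mathbb E[\min(X,a)]$ for all $a\ge0$. Taking $a=W_{j-1}+t$ shows that the probability of abandoning task $j$ tends to $q-t=(1-\delta^2)(1-\alpha)$. By Cauchy–Schwarz,

$$\tau\le t+\sqrt{\mathbb E[Z^2]\,\Pr\big(\mathrm{Bin}(n,q-t)\ge s\big)}=t+o(1),$$

because $\mathbb E[Z^2]\le\mathbb E[\xi_{k:n}^2]$ is bounded and $s/n\to1-\alpha$. Also, $Z$ converges in probability to $\ln(1+\delta)$, the $\alpha$-quantile of $X$. Therefore

$$\liminf_n G(X)\ge\frac{\ln(1+\delta)}{\delta(1+\delta)(1-\alpha)}.$$

Let $\delta\to0$. ∎

## B. PROOF OF THE UPPER BOUND IN THEOREM 4

In this appendix we write $X_{ij}=\varphi(\xi_{ij})$, where $\varphi(x)=F_X^{-1}(e^{-x})$ is *non-increasing* and $F_X^{-1}$ is the quantile function of $X$. We extend the i.i.d. unit exponentials $\xi_{ij}$ to all $j\in\mathbb Z$, although only jobs $j\ge1$ enter the system.

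Let $R_j$ be the $s$th smallest of $\xi_{1j},\dots,\xi_{nj}$, so that $Z_j=\varphi(R_j)$. Each $R_j$ is distributed as

$$R=\sum_{i=k}^n\frac{\zeta_i}{i},\tag{8}$$

where the $\zeta_i$ are i.i.d. unit exponentials. In particular, $\mathbb E[R]=\theta$.

We will use the maximal ergodic inequality. For i.i.d. $Y_l\ge0$ and $a>0$, it states that

$$\Pr\Big(\sup_{l\ge1}\frac{Y_1+\dots+Y_l}{l}>a\Big)\le\frac{\mathbb E[Y_1]}a.\tag{9}$$

**Lemma 5 (Moments of $R$).** Let $\nu=k\theta$. Then $\nu\ge\max(H_s,ks/n)$ and $\mathrm{Var}(R)\le\theta^2/\nu$. If $s\ge2$, then $\mathbb E[\theta/R]\le\nu/(\nu-1)\le3$.

*Proof.* In $\nu=\sum_{t=1}^sk/(k+t-1)$, the $t$th term is at least $\max(1/t,k/n)$. The weights $c_i=1/(i\theta)$, $k\le i\le n$, sum to one and are at most $1/\nu$. This gives the variance bound. By concavity, $\ln(1+c_ix)\ge c_i\nu\ln(1+x/\nu)$, so

$$\mathbb E[\theta/R]=\int_0^\infty\prod_i(1+c_ix)^{-1}\,dx\le\int_0^\infty(1+x/\nu)^{-\nu}\,dx=\frac\nu{\nu-1}.$$

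Finally, $\nu\ge H_2=3/2$. ∎

For $r>0$ and real $m\ge1$, call server $i$ *$(r,m)$-regular at $j$* if, for every $l\ge1$, at least $\lfloor l/m\rfloor$ of $\xi_{i,j-1},\dots,\xi_{i,j-l}$ are at most $r$. Each such task takes time at least $\varphi(r)$. For fixed $r$ and $m$, regularity depends only on jobs before $j$.

**Lemma 6 (Regular servers).** A server fails to be $(r,m)$-regular at $j$ with probability at most $e^{1-r(m-1)}$.

*Proof.* Let $x=r(m-1)$. We may assume $x\ge1$. Going back from $j$, the gaps between indices with $\xi\le r$ are distributed as $\lceil\zeta_t/r\rceil\le1+\zeta_t/r$, for i.i.d. unit exponentials $\zeta_t$. If every running average of the $\zeta_t$ is at most $x$, then the first $t$ gaps sum to at most $tm$ for every $t$, and the server is regular. Otherwise, some running average of $Y_t=(\zeta_t-x+1)^+$ exceeds $1$. Since $\mathbb E[Y_1]=e^{1-x}$, the claim follows from (9). ∎

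Put $\beta=\ln(4es)$.

**Lemma 7 (Slow jobs).** For every Borel set $I\subseteq(0,\infty)$,

$$\mathbb E[Z;\,R\in I]\le\tau\big(30+24\beta\,\mathbb E[1/R;\,R\in I]\big).$$

*Proof.* Let $m(r)=1+\beta/r$ and $S=\{r:\varphi(r)\ge24\tau m(r)\}$. When $R\notin S$ we have $Z\le24\tau(1+\beta/R)$. It thus suffices to show that $\mathbb E[Z;R\in S]<6\tau$.

Suppose otherwise. Then we can choose $\kappa\in(0,1/2]$ so that the i.i.d. budgets $b_j=\kappa Z_j\mathbf 1\{R_j\in S\}$, $j\in\mathbb Z$, have mean $3\tau$. Condition on $(\xi_{ij})_i$ for a job with $R_j=r\in S$, and write $m=m(r)$. Each of the following events has conditional probability at least $3/4$:

- $b_{j-1}+\dots+b_{j-l}\le12\tau l$ for all $l\ge1$, by (9).
- All $s$ servers with $\xi_{ij}\le r$ are $(r,m)$-regular at $j$, by Lemma 6 and $e^{1-\beta}=1/(4s)$.

If both hold, then for each of those servers and every $l\ge0$,

$$\sum_{t=j-l}^jX_{it}\ge\varphi(r)\big(1+\lfloor l/m\rfloor\big)\ge\frac{\varphi(r)}2+\frac{\varphi(r)\,l}{2m}\ge b_j+12\tau l\ge\sum_{t=j-l}^jb_t.$$

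So job $j$ is covered with conditional probability at least $1/2$. Lemma 3 gives $\mathbb E[D_J]\ge\frac32\tau J$ for all $J$. This contradicts (2), since $\tau>0$ by (3). ∎

**Lemma 8 (Quantiles).** Let $0<\delta<1/4$, $r>0$ and $\pi=\Pr(R\le r)$. Then $(1-2\delta)\,\varphi(r)\le(m+L)\,\tau$, where

$$m=\Big\lceil1+\frac{\theta M+\theta+\ln(2e/\delta)}r\Big\rceil,\qquad L=\Big\lceil\frac{\sqrt{eu}}{\delta\pi^2}\Big\rceil.$$

*Proof.* Let $\gamma=\frac12e^{-\theta M}$. By the definition of $M$, we have $\gamma\le1/2$ and $\gamma^2s\le\frac14\ln(eu)$.

In (8), change the rate of the $s$ exponentials from $1$ to $1-\gamma$, which turns the law of $R$ into that of $R/(1-\gamma)$. Under the new law, the likelihood ratio of the old law has second moment $(1-\gamma^2)^{-s}$. Cauchy–Schwarz therefore gives

$$\Pr\big(R\le(1-\gamma)r\big)\ge\pi^2(1-\gamma^2)^s\ge\pi^2e^{-2\gamma^2s}\ge\frac{\pi^2}{\sqrt{eu}}.\tag{10}$$

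Divide the jobs into consecutive blocks of $m+L$, and call the last $L$ jobs of each block *candidates*. Consider a block whose first candidate is $j_0$. Within it, "regular" will mean $(r,m)$-regular at $j_0$. Call candidate $j$ *blocking* if at least $s$ regular servers have $\xi_{ij}\le r$.

By Lemma 6, each server is irregular with probability at most $\delta\gamma e^{-\theta}\le\delta\gamma k/n$. By Markov's inequality, with probability at least $1-\delta$ the number $f$ of irregular servers is at most $\gamma k$. Condition on any history before $j_0$ for which this holds. Then $f<k$, so there are at least $s$ regular servers.

The candidates are conditionally independent. For each of them, the $s$th smallest $\xi_{ij}$ among the regular servers is distributed as

$$\sum_{i=k}^n\frac{\zeta_i}{i-f}\le\frac R{1-\gamma}.$$

By (10), the conditional probability that no candidate is blocking is at most $e^{-1/\delta}\le\delta$. Hence each block contains a blocking candidate with probability at least $1-2\delta$.

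Give budget $\varphi(r)$ to the first blocking candidate in each block, and zero to all other jobs. We check that each selected job $j$ is covered. The candidates of the $t$th previous block lie more than $tm$ positions before $j_0$. So the $l$ jobs preceding $j_0$ include at most $\lfloor l/m\rfloor$ selected jobs, and every regular server has at least that many tasks of length at least $\varphi(r)$ among them. From $j_0$ to $j$, the only non-zero budget is $b_j=\varphi(r)$, and at least $s$ regular servers have $X_{ij}\ge\varphi(r)$. Thus $j$ is covered.

Lemma 3 now gives $\mathbb E[D_{J(m+L)}]\ge J(1-2\delta)\varphi(r)$. Divide by $J$ and apply (2). ∎

*Proof of the upper bound in Theorem 4.* Fix $0<\delta<1/4$, and let $g=\min(\beta,\ln(eu))\ge1$. There is an $s_0\ge2$, depending only on $\delta$, such that

$$\nu\ge1+g/\delta^3\qquad\text{whenever }s\ge s_0.\tag{11}$$

Indeed, if $u\le2$, then $g<2$ and $\nu\ge H_s$. If $u>2$, then $k>n/2$, so $\nu\ge s/2$ while $g\le\ln(4es)$.

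*The case $s<s_0$.* If $s=1$, then $G(X)\le k=u$ by Lemma 1. Otherwise, Lemma 7 with $I=(0,\infty)$ and Lemma 5 give

$$G(X)\le30+72\beta/\theta\le\big(30+72\ln(4es_0)\big)u.$$

*The case $s\ge s_0$.* Choose $r$ with $\pi=\Pr(R\le r)=\delta/g$. Since $\varphi$ is non-increasing,

$$\mathbb E[Z]\le\varphi(r)+\mathbb E[Z;\,R<r].\tag{12}$$

Consider the first term. By Chebyshev's inequality and (11), $\Pr(R\le(1-\delta)\theta)\le1/(\nu\delta^2)<\pi$, so $r\ge(1-\delta)\theta$. The quantities in Lemma 8 therefore satisfy

$$m\le2+\frac{M+1+u\ln(2e/\delta)}{1-\delta},\qquad L\le1+\delta^{-3}\sqrt{eu}\,\ln^2(eu).$$

Since $\sqrt{eu}\,\ln^2(eu)=O(u)$, there is a constant $K_\delta$ with

$$\frac{\varphi(r)}\tau\le\frac M{(1-\delta)(1-2\delta)}+K_\delta u.\tag{13}$$

For the second term, Cauchy–Schwarz and $\mathbb E[R]=\theta$ give $\mathbb E[\theta/R;R\ge r]\ge(1-\pi)^2$. By Lemma 5 and (11),

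$$\mathbb E[\theta/R;\,R<r]\le\frac1{\nu-1}+2\pi\le\frac{3\delta}g.$$

We also have $\beta/(g\theta)\le2M+3u$. This is immediate if $g=\beta$. If $g=\ln(eu)$, it follows from $\beta\le2\theta M+\ln g+\ln(4e)\le2\theta M+3g$. Lemma 7 with $I=(0,r)$ now gives

$$\frac{\mathbb E[Z;\,R<r]}\tau\le30+72\delta\,(2M+3u).\tag{14}$$

Combining (12), (13) and (14),

$$G(X)\le\Big(\frac1{(1-\delta)(1-2\delta)}+144\delta\Big)M+(K_\delta+84)\,u.$$

Choose $\delta$ so that the coefficient of $M$ is at most $1+\varepsilon$. ∎

## REFERENCES

[1] G. Joshi, E. Soljanin and G. Wornell. Efficient redundancy techniques for latency reduction in cloud systems. arXiv:1508.03599, 2015.

[2] J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. B* 30, 1968.

[3] G. Joshi, Y. Liu and E. Soljanin. Coding for fast content download. arXiv:1210.3012, 2012.

[4] C. Gao, S. Iravani and O. Perry. Stability of fork-join systems with redundancy and heterogeneous servers. arXiv:2609.09237, 2026.

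[5] H. Wang, J. Li, Z. Shen and Y. Zhou. Approximations and bounds for $(n,k)$ fork-join queues: a linear transformation approach. arXiv:1707.08860, 2017.

[6] V. Aggarwal and T. Lan. Modeling and optimization of latency in erasure-coded storage systems. arXiv:2005.10855, 2020.

[7] Y. Raaijmakers, S. Borst and O. Boxma. Fork-join and redundancy systems with heavy-tailed job sizes. arXiv:2105.13738, 2021.

[8] F. Baccelli and S. Foss. On the saturation rule for the stability of queues. *J. Appl. Probab.* 32, 1995.

[9] Y. Raaijmakers, S. Borst and O. Boxma. Redundancy scheduling with scaled Bernoulli service requirements. arXiv:1811.06309, 2018.

[10] R. E. Barlow and F. Proschan. Inequalities for linear combinations of order statistics from restricted families. *Ann. Math. Statist.* 37, 1966.

[11] R. Weber. On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2, 1992.

[12] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 1980.
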